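\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]

\begin{document}
\title{\sc Arbitrary Threshold Curves in a Class of Two-Sided Optimal Stopping Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal time to abandon a project driven by a geometric Brownian motion, when the running profit is positive only at intermediate prices and the continuation region has two thresholds. One parameter (interest rate, drift or variance) ranges over a compact interval on which the characteristic roots are real and distinct. We determine exactly which functions of this parameter arise as the lower threshold, and which as the upper threshold, of a smooth profit function. Either the sign of the derivative is fixed and this is the only restriction, or every smooth positive function arises. The second case includes the lower threshold as a function of the variance whenever the drift is positive and smaller than the interest rate. If the drift is close enough to the interest rate, single-peaked profit functions already produce every smooth shape, at a small amplitude.

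\medskip\noindent
{\bf Keywords and phrases.} Optimal stopping, real options, sensitivity analysis, inverse problems.

\medskip\noindent
{\bf AMS (2020) Subject Classifications.} Primary 60G40; secondary 45D05, 91G50.
\end{abstract}

\section{Introduction}
Many predictions of Real Option Theory concern the direction in which a decision threshold moves when a parameter changes. The best known is that uncertainty delays irreversible decisions (see Dixit and Pindyck \cite{DP}). This paper asks how many such predictions survive when profit is not monotonic in the price.

Let the price follow the geometric Brownian motion $dX(t)=\alpha X(t)dt+\sigma X(t)dW(t)$, with $\sigma>0$. Given a profit function $\Pi$ and an interest rate $r\in\mathbb R$, the value of the project is
\begin{equation}\label{problem}
V(x)=\sup_\tau E_x\left[\int_0^\tau e^{-rs}\Pi(X(s))\,ds\right],
\end{equation}
where $\tau$ ranges over the stopping times of $X$. We take $\Pi$ negative at low and at high prices, and positive in between. We are interested in continuation regions of the form $]\delta,\beta[$, with $0<\delta<\beta<\infty$.

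Problems of this form were solved by R\"uschendorf and Urusov \cite{RU} and by Belomestny, R\"uschendorf and Urusov \cite{BRU}. Guerra, Nunes and Oliveira \cite{GNO,GNO2} allowed negative interest rates. In \cite{GNO} they also showed that, if $\Pi$ changes sign only once, the direction in which the threshold moves with $\alpha$ or $\sigma^2$ does not depend on $\Pi$. For two sign changes they gave numerical results only. From an example with $r<0$, they suggested that $\beta$ increases with $\sigma^2$ when $\alpha>\sigma^2/2$ and decreases otherwise.

Our contribution is to find the exact limit of this sensitivity analysis. Let one of $r,\alpha,\sigma^2$ range over a compact interval on which the characteristic roots are real and distinct, and consider one of the two thresholds. Theorem \ref{main} describes all the curves traced by this threshold as $\Pi$ ranges over the smooth functions with the above sign pattern. For some parameters the sign of the derivative is fixed, and nothing else can be said. For all the others, \emph{every smooth positive function is a threshold curve, exactly and on the whole interval}.

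The second case includes $\sigma^2\mapsto\delta$ under the standard condition $0<\alpha<r$. For $\alpha$ close to $r$, Theorem \ref{peak} gives a small-amplitude version with single-peaked profit functions. Hence the variances for which a firm exits at a given price can form any non-empty closed subset of the interval, such as a Cantor set. The first half of the suggestion in \cite{GNO} turns out to hold throughout our class, while the second half does not.

Monotonicity in the volatility is known under convexity conditions (Alvarez \cite{Al}, Huang and Song \cite{HS}), and exceptions are known in particular models. Wong \cite{Wo} finds a U-shaped investment trigger when the discount rate depends on the volatility. Kwon \cite{Kw} finds a decreasing one when exit remains possible after investment. Among inverse problems, Kruse and Strack \cite{KS} implement a time-dependent boundary by a time-dependent transfer, while Ekstr\"om and Hobson \cite{EH} and Klimmek \cite{Kl} recover a diffusion from the values of a family of pay-offs. Here a single profit function, independent of time and of the parameter, has to serve a continuum of diffusions. The conclusion is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio \cite{BM} for optimal growth. We know of no earlier result of this kind for the dependence of stopping thresholds on drift or volatility.

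The sign restrictions follow by implicit differentiation, as in \cite{GNO}. The difficulty lies in the converse. An oscillating threshold visits the same prices many times, so it cannot be steered by the values of $\Pi$ along its own path. We steer it by the values of $\Pi$ along the path of the other threshold. This leads to a nonlinear Volterra system, and a moment inequality shows that the other threshold never turns back.

Section 2 states the assumptions and Section 3 computes the motion of the thresholds. Section 4 contains the construction and the main theorem. Section 5 expresses the result in terms of $r,\alpha,\sigma^2$, and Section 6 treats single-peaked profit functions. Technical proofs are collected in two appendices.

\section{Problem set up}
Throughout, smooth means $C^\infty$. The characteristic polynomial of the problem is
\[
P(d)=\frac{\sigma^2}{2}d(d-1)+\alpha d-r .
\]

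\begin{assumption}\label{A1}
The polynomial $P$ has two real roots $d_1<d_2$. Equivalently, $(\sigma^2/2-\alpha)^2+2\sigma^2r>0$.
\end{assumption}

\begin{assumption}\label{A2}
The function $\Pi:\,]0,\infty[\,\to\mathbb R$ is \emph{two-sided}: it is continuous, and there are $0<x_1<x_2<\infty$ such that $\Pi>0$ on $]x_1,x_2[$ and $\Pi<0$ outside $[x_1,x_2]$.
\end{assumption}

We use the same term for functions on $\mathbb R$ with this sign pattern. For $d_1<d<d_2$ we have $P(d)<0$ and $\Pi^+(x)\le Cx^d$, so \eqref{problem} is well defined and finite. The only probabilistic result we need is the following, from \cite[Theorem 4.1 and Section 5]{GNO2}; see also \cite[Section 4]{GNO}.

\begin{prop}\label{known}
Under Assumptions \ref{A1} and \ref{A2}, let $0<\delta<\beta<\infty$. Then $\{V>0\}=\,]\delta,\beta[$ if and only if
\begin{equation}\label{sysx}
\int_\delta^\beta x^{-d_i-1}\Pi(x)\,dx=0,\qquad i=1,2.
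\end{equation}
\end{prop}

In this case we say that $\Pi$ has thresholds $\delta,\beta$. In particular, \eqref{sysx} has at most one solution with $\delta<\beta$.

Let $\theta$ denote one of $r,\alpha,\sigma^2$, the other two being fixed. An interval of values of $\theta$ is \emph{admissible} if it has positive length and Assumption \ref{A1} holds at all its points.

\begin{defi}
Let $I$ be a compact admissible interval. A function $h:I\to\,]0,\infty[$ is a \emph{$\delta$-curve} if there is a smooth two-sided $\Pi$, independent of $\theta$, which has thresholds for every $\theta\in I$ and satisfies $\delta(\theta)=h(\theta)$ on $I$. We define \emph{$\beta$-curves} in the same way.
\end{defi}

\section{The motion of the thresholds}
Put $f(y)=\Pi(e^y)$, $y_j=\log x_j$, $a=\log\delta$ and $b=\log\beta$. Then \eqref{sysx} becomes
\begin{equation}\label{sys}
\int_a^b e^{-d_iy}f(y)\,dy=0,\qquad i=1,2.
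\end{equation}
Any solution has $a<y_1$ and $b>y_2$. Otherwise $f$ would change sign at most once in $]a,b[$, and some combination of the two exponentials would have the sign of $f$.

For $a\le y\le b$, define
\begin{equation}\label{u}
u(y)=-\int_a^yK(y-s)f(s)\,ds=\int_y^bK(y-s)f(s)\,ds,\qquad
K(y)=\frac{2(e^{d_2y}-e^{d_1y})}{\sigma^2(d_2-d_1)} .
\end{equation}
The two expressions agree by \eqref{sys}. We have $P(d/dy)u=-f$, and $u=u'=0$ at $a$ and $b$. Moreover, $u>0$ on $]a,b[$. On $]a,y_1]$ and $[y_2,b[$ this follows from \eqref{u}. On $[y_1,y_2]$ it follows because $e^{-d_1y}u$ is there a concave function of $e^{(d_2-d_1)y}$.

We write a dot for the derivative in the parameter and set $q_i=(\partial_\theta P)(d_i)$. Thus
\begin{equation}\label{q}
q_i=-1\quad(\theta=r),\qquad q_i=d_i\quad(\theta=\alpha),\qquad
q_i=\frac{d_i(d_i-1)}2=\frac{r-\alpha d_i}{\sigma^2}\quad(\theta=\sigma^2).
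\end{equation}

\begin{prop}\label{motion}
If a two-sided $\Pi$ has thresholds at some $\theta$, then it has thresholds near $\theta$. They are $C^1$ functions of the parameter, and are smooth if $\Pi$ is. With $L=b-a$,
\begin{align}
-f(a)\,\dot a\,(e^{d_2L}-e^{d_1L})&=\int_a^b\left(q_1e^{d_1(b-y)}-q_2e^{d_2(b-y)}\right)u(y)\,dy,\label{da}\\
-f(b)\,\dot b\,(e^{-d_1L}-e^{-d_2L})&=\int_a^b\left(q_1e^{-d_1(y-a)}-q_2e^{-d_2(y-a)}\right)u(y)\,dy.\label{db}
\end{align}
\end{prop}
\begin{proof}
The Jacobian of \eqref{sys} in $(a,b)$ is invertible because $f(a)f(b)\ne0$, so the implicit function theorem applies. Integration by parts gives $\int_a^be^{-dy}f\,dy=-P(d)\int_a^be^{-dy}u\,dy$ for all $d$. Also $P'(d_i)\dot d_i=-q_i$. Differentiating \eqref{sys} therefore yields
\[
f(b)e^{-d_ib}\,\dot b-f(a)e^{-d_ia}\,\dot a+q_i\int_a^be^{-d_iy}u(y)\,dy=0,\qquad i=1,2.
\]
Eliminating $\dot b$ gives \eqref{da}, and eliminating $\dot a$ gives \eqref{db}.
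\end{proof}

\begin{defi}\label{type}
If $q_1=q_2=0$, both thresholds have \emph{type} $0$. Otherwise:
\begin{itemize}
\item[a)] $\delta$ has type $+$ if $q_2\le\min(0,q_1)$, and type $-$ if $q_2\ge\max(0,q_1)$. It is \emph{free} in the remaining case, $q_1/q_2>1$.
\item[b)] $\beta$ has type $+$ if $q_1\ge\max(0,q_2)$, and type $-$ if $q_1\le\min(0,q_2)$. It is \emph{free} in the remaining case, $q_2/q_1>1$.
\end{itemize}
\end{defi}

By \eqref{da}--\eqref{db}, a threshold of type $+$, $-$ or $0$ has a positive, negative or zero derivative, respectively, for every two-sided $\Pi$.

The type is constant on an admissible interval. Indeed, the sign of $q_1-q_2$ is constant by \eqref{q}. If $q_i$ vanishes at some $\bar\theta$, then $d_i(\bar\theta)$ is a root for every $\theta$, since $P$ is affine in $\theta$. As the roots never meet, $q_i$ then vanishes identically.

\section{Solution to the inverse problem}\label{inverse}
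We first construct profit functions for which a free threshold follows a prescribed curve. The main theorem is stated at the end of the section.

\subsection{A normal form}\label{normal}
Suppose that one of the thresholds is free. Then either $\theta=\alpha$, and we put $\rho=0$, or $\theta=\sigma^2$ and $\alpha\ne0$, and we put $\rho=r/\alpha$. In both cases $q_1/q_2=(\rho-d_1)/(\rho-d_2)$. Hence $\rho>d_2$ if $\delta$ is free, and $\rho<d_1$ if $\beta$ is free. Define $\kappa>0$ by
\[
\kappa^2=(\rho-d_1)(\rho-d_2)=2P(\rho)/\sigma^2 .
\]
This equals $-2r/\sigma^2$ when $\theta=\alpha$, and $\rho(\rho-1)$ when $\theta=\sigma^2$, so it does not depend on $\theta$. In increasing order, the two numbers $|\rho-d_i|/\kappa$ are therefore
\[
z_1=e^t,\qquad z_2=e^{-t},\qquad\text{for some }t<0 .
\]
Their sum $|2\rho-1+2\alpha/\sigma^2|/\kappa$ has a non-zero derivative in $\theta$. Thus $\theta\mapsto t$ is a diffeomorphism, and we use $t$ as the parameter. We write
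\[
\Delta=z_2-z_1,\qquad R=z_2/z_1,\qquad \dot z_i=\eta_iz_i,\quad\text{with }\eta_1=1,\ \eta_2=-1 .
\]
Fix $x_*>0$ and put $y=\pm\kappa\log(x/x_*)$, $\lambda=\pm\rho/\kappa$ and $\pi(y)=\Pi(x)$. The upper sign is used when $\delta$ is free, and the lower sign when $\beta$ is. Then \eqref{sysx} reads
\begin{equation}\label{nf}
\int_{a(t)}^{b(t)}e^{(z_i(t)-\lambda)y}\pi(y)\,dy=0,\qquad i=1,2,
\end{equation}
where $a$ now denotes the free threshold in the new coordinate.

\subsection{A limiting problem}\label{limit}
Fix $t_0<t_1<0$. Given smooth functions $G_i$ with $G_i(t_0)=0$, consider the system
\begin{equation}\label{S}
\int_{t_0}^tm(s)e^{z_i(t)b(s)}\,ds=G_i(t),\qquad i=1,2,
\end{equation}
in the unknowns $m>0$ and $b$. Put $w_i=me^{z_ib}$. Then $b=\Delta^{-1}\log(w_2/w_1)$ and $m=w_1e^{-z_1b}$ are smooth functions of $t$ and $w\in\,]0,\infty[^2$. By differentiation, \eqref{S} is equivalent to
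\begin{equation}\label{Sw}
w_i(t)=\dot G_i(t)-\dot z_i(t)\int_{t_0}^tm(s)b(s)e^{z_i(t)b(s)}\,ds .
\end{equation}
This is a Volterra equation of the kind covered by Lemma \ref{volterra}. Its solution defines a profit function along the path of $b$ provided that $\dot b>0$.

The next proposition is the central step. It provides a generalized profit function, with a point mass and a dipole at the origin, whose free threshold does not move at all.

\begin{prop}\label{model}
Let $t_0<t_1<0$ and $\lambda\in\mathbb R$. There are $b_0>0$ and an affine function $\Lambda$ with positive slope such that \eqref{S}, with right-hand sides
\[
G_i^0(t)=\Lambda(z_i(t))-\int_0^{b_0}e^{(z_i(t)-\lambda)y}\,dy,
\]
has a smooth solution on all of $[t_0,t_1]$. This solution satisfies $b(t_0)=b_0$, $m>0$ and $\dot b>0$.
\end{prop}
\begin{proof}
\emph{Step 1: a factorization.} Fix $t<0$, $b>0$, and a finite positive measure $\nu$ on $[0,b]$ that is not concentrated at $0$. Set
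\begin{equation}\label{g}
g(y)=\frac1\Delta\int_{]y,b]}\left(e^{z_2(s-y)}-e^{z_1(s-y)}\right)\nu(ds),\qquad U(z)=\int_0^be^{zy}g(y)\,dy>0 .
\end{equation}
Let $\Phi(z)$ be $\int e^{zs}\nu(ds)$ minus its affine interpolant at $z_1,z_2$. Then
\begin{equation}\label{factor}
\Phi(z)=(z-z_1)(z-z_2)U(z).
\end{equation}
For a point mass this is a direct integration, and the general case follows by linearity.

Let $\ell_i$ and $v_i$ be the mean and variance of $b-y$ when $y$ has density $e^{z_iy}g(y)/U(z_i)$ on $[0,b]$. Let $Y=\Delta(b-y)$ under the density with $i=2$, and let $T=\Delta b$. The function
\begin{equation}\label{tail}
e^{z_2y}g(y)=\frac1\Delta\int e^{z_2s}\left(1-e^{-\Delta(s-y)}\right)^+\nu(ds)
\end{equation}
is non-increasing. Hence $Y$ has a non-decreasing density on $[0,T]$. Furthermore,
\begin{equation}\label{moments}
Ee^Y=e^{\Delta b}\frac{U(z_1)}{U(z_2)},\qquad \Delta\ell_2=EY,\qquad \Delta\ell_1=\frac{E[Ye^Y]}{Ee^Y}.
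\end{equation}

\emph{Step 2: initial data.} Take $t=t_0$, $b=b_0$ and $\nu=\nu_0:=e^{-\lambda y}1_{[0,b_0]}(y)dy$. Then $Ee^Y$ is continuous in $b_0$. By Lemma \ref{ineq}, it lies between $e^{\Delta b_0/2}$ and $e^{\Delta b_0}$. We may therefore choose $b_0$ so that $Ee^Y=R$.

Let $\Lambda$ be the affine interpolant of the increasing function $z\mapsto\int e^{zs}\nu_0(ds)$ at $z_1(t_0),z_2(t_0)$. Then $G_i^0(t_0)=0$, and \eqref{factor} gives $\dot G_i^0(t_0)=z_i\Delta U(z_i)>0$. So \eqref{Sw} has a smooth maximal solution. It satisfies $e^{\Delta b(t_0)}=R\,U(z_2)/U(z_1)$, whence $b(t_0)=b_0$ by \eqref{moments}.

\emph{Step 3: $b$ is increasing.} Let $\nu_t$ be the sum of $\nu_0$ and the image of $m(s)1_{[t_0,t]}(s)ds$ under $b$. Put $\Phi_t(z)=\int e^{zs}\nu_t(ds)-\Lambda(z)$, so that \eqref{S} says $\Phi_t(z_i(t))=0$.

Suppose that $b$ is non-decreasing on $[t_0,t]$, which is trivially true for $t=t_0$. Then $\nu_t$ is carried by $[0,b(t)]$, and Step 1 applies with $\Phi=\Phi_t$. Differentiating $\Phi_t(z_i(t))=0$ gives
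\begin{equation}\label{w}
me^{z_ib}=z_i\Delta U(z_i),\qquad\text{and hence}\qquad Ee^Y=R .
\end{equation}
The function $\Psi_t(z)=e^{-zb(t)}\Phi_t(z)$ satisfies $\partial_t\Psi=m-z\dot b\Psi$. Fix $i$, and let $\psi_j(t)$ be its $j$-th derivative in $z$ at $z_i(t)$. Then $\psi_0=0$ and
\begin{equation}\label{psi}
m=-\eta_iz_i\psi_1,\qquad \dot\psi_j=\eta_iz_i\psi_{j+1}-\dot b\,(z_i\psi_j+j\psi_{j-1})\quad(j\ge1).
\end{equation}
With $p_i=\ell_i+\eta_i/\Delta$, the factorization \eqref{factor} yields
\begin{equation}\label{ratios}
\psi_2/\psi_1=-2p_i,\qquad \psi_3/\psi_1=3\left(p_i^2+v_i-\Delta^{-2}\right).
\end{equation}
Consequently,
\begin{equation}\label{dm}
\dot m/m=\eta_i(1-2z_ip_i)-z_i\dot b,\qquad i=1,2 .
\end{equation}
Equating these two expressions, we obtain
\begin{equation}\label{Gamma}
\dot b=\frac{2\Gamma}{\Delta},\qquad \Gamma:=z_1p_1+z_2p_2-1=z_1\ell_1+z_2\ell_2-2 .
\end{equation}
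Since $z_1/\Delta=1/(R-1)$ and $z_2/\Delta=R/(R-1)$, equations \eqref{moments} and \eqref{w} give
\[
\Gamma=\frac{R^2EY+E[Ye^Y]-2R(R-1)}{R(R-1)} .
\]
This is strictly positive by Lemma \ref{ineq}. Thus $\dot b(t)>0$ whenever $b$ is non-decreasing on $[t_0,t]$. By continuity, $\dot b>0$ on the whole interval of existence.

\emph{Step 4: global existence.} By \eqref{w} and Lemma \ref{ineq}, $b_0\le b\le2\Delta^{-1}\log R$. The total mass of $\nu_t$ is at most $\Lambda(z_1(t))$. Hence $w_i=z_i\Delta U(z_i)$ is bounded above. Since $\nu_t\ge\nu_0$, it is also bounded below by a positive constant. By Lemma \ref{volterra}, the solution exists on $[t_0,t_1]$.
\end{proof}

Denote this solution by $(m^0,b^0)$. We define a negative function $\pi^0$ on $[0,b^0(t_1)]$ by
\begin{equation}\label{pi0}
\pi^0=-1\ \text{ on }[0,b_0[\,,\qquad \pi^0(b^0(t))=-e^{\lambda b^0(t)}\,m^0(t)/\dot b^0(t).
\end{equation}

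\subsection{Construction of the profit function}\label{construction}
Let $J=[t_*,t_1]\subset\,]-\infty,0[$. Choose $t_0<t'<t_*$, apply Proposition \ref{model}, and put $c=b^0(t')$. The next lemma shows that small errors made to the left of $c$ can be cancelled exactly to the right of $c$.

\begin{lemma}\label{glue}
Let $\pi_k$ be smooth functions on $]-\infty,c]$ that equal $\pi^0$ near $c$, and let $a_k:[t_0,t_1]\to\,]-\infty,0[$ be smooth. Suppose that, for $i=1,2$,
\[
H_{ik}(t):=\int_{a_k(t)}^ce^{(z_i(t)-\lambda)y}\pi_k(y)\,dy-\Lambda(z_i(t))-\int_0^ce^{(z_i(t)-\lambda)y}\pi^0(y)\,dy
\]
tends to $0$ in $C^3([t_0,t_1])$. Then, for large $k$, $\pi_k$ has a smooth extension to $\mathbb R$, negative on $[c,\infty[$, for which \eqref{nf} holds on $J$ with $a=a_k$ and some $b>c$. If $(\pi^0)'<0$ on $[c,b^0(t_1)]$, the extension can be chosen with $\pi_k'<0$ on $[c,\infty[$.
\end{lemma}
\begin{proof}
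Let $\chi$ be smooth, equal to $0$ on a neighbourhood of $[t_0,t']$, and equal to $1$ on $J$. Consider \eqref{S} with $G_i=G_i^0+\chi H_{ik}$. By Lemma \ref{volterra}, for large $k$ it has a smooth solution $(m_k,b_k)$ on $[t_0,t_1]$. This solution converges to $(m^0,b^0)$ in $C^2$, and coincides with it on a neighbourhood of $[t_0,t']$.

In particular $\dot b_k>0$ for large $k$, and we may define
\[
\pi_k(b_k(t))=-e^{\lambda b_k(t)}\,m_k(t)/\dot b_k(t),\qquad t'\le t\le t_1 .
\]
This extension is negative and equals $\pi^0$ near $c$, so it is smooth. The right-hand side converges in $C^1$ to $\pi^0(b^0(t))$, so a negative derivative is preserved. Beyond $b_k(t_1)$ we take any smooth continuation with the required signs. For $t\in J$,
\[
\int_{a_k(t)}^{b_k(t)}e^{(z_i(t)-\lambda)y}\pi_k(y)\,dy=H_{ik}(t)+G_i^0(t)-\int_{t_0}^tm_k(s)e^{z_i(t)b_k(s)}\,ds=0 .\qedhere
\]
\end{proof}

Write $\Lambda(z)=c_0+c_1(z-\lambda)$, where $c_1>0$. For large $k$, define
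\begin{equation}\label{step}
\bar\pi_k(y)=\begin{cases}-c_1k^2,&y<0,\\ c_1k^2+c_0k,&0\le y<1/k,\\ \pi^0(y),&1/k\le y\le c.\end{cases}
\end{equation}
Expanding the exponential on $[-1/k,1/k]$ gives
\begin{equation}\label{dipole}
\int_{-1/k}^ce^{(z-\lambda)y}\bar\pi_k(y)\,dy\longrightarrow\Lambda(z)+\int_0^ce^{(z-\lambda)y}\pi^0(y)\,dy .
\end{equation}
The convergence is locally uniform in $z\in\mathbb C$, so it also holds for all derivatives in $z$.

We can now state the main result.

\begin{teo}\label{main}
Let $\theta$ be one of $r,\alpha,\sigma^2$, and let $I$ be a compact admissible interval.
\begin{itemize}
\item[1)] If $\delta$ is free on $I$, the $\delta$-curves are all the smooth functions $h:I\to\,]0,\infty[$.
\item[2)] If $\delta$ has type $+$, $-$ or $0$, the $\delta$-curves are exactly the smooth functions $h:I\to\,]0,\infty[$ with $h'>0$, $h'<0$ or $h'=0$ on $I$, respectively.
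\end{itemize}
The same statements hold for $\beta$.
\end{teo}
\begin{proof}
Necessity follows from Proposition \ref{motion}. For type $0$, every constant is obtained by rescaling the price in one smooth profit function that has thresholds. Such a function is given in the proof of Proposition \ref{rigid}, which also settles the types $+$ and $-$.

For a free threshold we use the normal form, with $J$ the image of $I$. Express $h$ as a function of $t$ and extend it to a smooth positive function on $[t_0,t_1]$. Choose $x_*$ so that $a=\pm\kappa\log(h/x_*)$ is at most $-1$ there.

Replace the values of $\bar\pi_k$ on $]-\infty,-1/k[$ by $-1/k$. Then smooth out the jumps by a modification with compact support in $]-1,c[$ and $L^1$ norm at most $1/k$. We do this so that the resulting function $\pi_k$ has exactly two zeros and the sign pattern $-,+,-$. Take $a_k=a$.

The contributions to $H_{ik}$ of the smoothing and of the constant $-1/k$ on $[a(t),-1/k]$ are $O(1/k)$ in $C^3$. Together with \eqref{dipole}, this shows that $H_{ik}\to0$ in $C^3$. Lemma \ref{glue} gives a smooth two-sided $\pi$ satisfying \eqref{nf} on $J$ with the prescribed $a$. By Proposition \ref{known}, the free threshold of the corresponding $\Pi$ equals $h$ on $I$.
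\end{proof}

\section{Sensitivity analysis}
We now identify the types in terms of the original parameters. Only parameters satisfying Assumption \ref{A1} are considered.

\begin{prop}
For $\theta=r$, $\delta$ has type $+$ and $\beta$ has type $-$. For $\theta=\alpha$ and $\theta=\sigma^2$, the types are given in Tables \ref{T1} and \ref{T2}.
\end{prop}
\begin{proof}
We have $P(0)=-r$, $P(1)=\alpha-r$ and $(d_1+d_2)/2=1/2-\alpha/\sigma^2$. These relations give the positions of the roots listed in the tables. By \eqref{q}, the positions determine the signs of $q_1$ and $q_2$. The difference $q_1-q_2$ is zero for $\theta=r$, is negative for $\theta=\alpha$, and has the sign of $\alpha$ for $\theta=\sigma^2$. It remains to apply Definition \ref{type}.
\end{proof}

\begin{table}[ht]\centering
\caption{Types of the thresholds as functions of $\alpha$.}\label{T1}
\begin{tabular}{|l|l|c|c|}\hline
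Parameters&Roots&$\delta$&$\beta$\\\hline
$r\ge0$&$d_1\le0\le d_2$&$-$&$-$\\
$r<0,\ \alpha>\sigma^2/2$&$d_2<0$&free&$-$\\
$r<0,\ \alpha<\sigma^2/2$&$d_1>0$&$-$&free\\\hline
\end{tabular}
\end{table}

\begin{table}[ht]\centering
\caption{Types of the thresholds as functions of $\sigma^2$.}\label{T2}
\begin{tabular}{|l|l|l|c|c|}\hline
\multicolumn{2}{|l|}{Parameters}&Roots&$\delta$&$\beta$\\\hline
$\alpha>0$&$r>\alpha$&$d_1<0,\ d_2>1$&free&$+$\\
&$0\le r\le\alpha$&$d_1\le0\le d_2\le1$&$+$&$+$\\
&$r<0,\ \alpha>\sigma^2/2$&$d_2<0$&free&$+$\\
&$r<0,\ \alpha<\sigma^2/2$&$0<d_1<d_2<1$&$+$&free\\\hline
$\alpha=0$&$r>0$&$d_1<0,\ d_2>1$&$-$&$+$\\
&$r=0$&$d_1=0,\ d_2=1$&$0$&$0$\\
&$r<0$&$0<d_1<d_2<1$&$+$&$-$\\\hline
$\alpha<0$&$r>0$&$d_1<0,\ d_2>1$&$-$&free\\
&$\alpha\le r\le0$&$0\le d_1\le1\le d_2$&$-$&$-$\\
&$r<\alpha,\ \alpha<-\sigma^2/2$&$d_1>1$&$-$&free\\
&$r<\alpha,\ \alpha>-\sigma^2/2$&$0<d_1<d_2<1$&free&$-$\\\hline
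\end{tabular}
\end{table}

Combining the tables with Theorem \ref{main}, we draw the following conclusions.
\begin{itemize}
\item Let $0<\alpha<r$. If losses occur only at low prices, the exit threshold decreases with $\sigma^2$ \cite[Section 5]{GNO}. Once losses also occur at high prices, the lower threshold can be any smooth positive function on any compact interval of variances.
\item If $\alpha>\sigma^2/2$, then $\beta$ increases with $\sigma^2$ for every two-sided $\Pi$ that has thresholds. This proves the first half of the suggestion in \cite[Section 6.2]{GNO}.
\item If $r<0<\alpha<\sigma^2/2$, then $\beta$ is free. The decrease observed numerically in \cite{GNO} therefore depends on the profit function used there.
\item A threshold can be an arbitrary smooth positive function of the drift only when the interest rate is negative. In that case exactly one of the two thresholds is free.
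\end{itemize}

\section{Example: single-peaked profit functions}\label{example}
The economic example in \cite{GNO} is a gross profit function, which first increases and then decreases. Accordingly, we call a smooth two-sided $\Pi$ \emph{single-peaked} if $\Pi'>0$ to the left of some point and $\Pi'<0$ to its right. The functions used for free thresholds in Theorem \ref{main} do not have this shape. We show that the shape limits how fast $\delta$ can rise but, for $\alpha$ close to $r$, not how often it can turn.

\begin{prop}\label{speed}
Let $0<\alpha<r$, and let $\Pi$ be single-peaked with thresholds $\delta,\beta$. Then
\[
\frac{\partial\log\delta}{\partial\log\sigma^2}\le\frac{d_1(d_1-1)}{d_2(d_2-d_1)^2}<1 .
\]
\end{prop}
\begin{proof}
We use the notation of Section 3. Here $d_1<0$, $d_2>1$ and $q_1,q_2>0$. On $[a,y_2]$ we have $f\ge f(a)$, so the first expression in \eqref{u} gives
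\[
u(y)\le\frac{2|f(a)|}{\sigma^2d_2(d_2-d_1)}\,e^{d_2(y-a)} .
\]
By the second expression, $e^{-d_2y}u$ decreases on $[y_2,b]$. The bound therefore holds on all of $[a,b]$. Insert it in \eqref{da} and discard the term containing $q_2$.
\end{proof}

Thus some restriction on the amplitude is necessary in the next theorem.

\begin{teo}\label{peak}
Let $r>0$ and let $I\subset\,]0,\infty[$ be a compact interval of variances. There is $\alpha_0\in\,]0,r[$ with the following property. For every $\alpha\in\,]\alpha_0,r[$ and every smooth $h:I\to\mathbb R$, there are $\varepsilon>0$ and a single-peaked $\Pi$ that has thresholds on $I$, with
\[
\log\delta(\sigma^2)=\varepsilon h(\sigma^2)\qquad\text{for all }\sigma^2\in I .
\]
\end{teo}
\begin{proof}
Enlarge $I$ to the left to a compact interval $I'\subset\,]0,\infty[$, and extend $h$ smoothly. In the normal form, $t$ increases with $\sigma^2$. Let $J$ and $[t_0,t_1]$ be the images of $I$ and $I'$.

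As $\alpha\uparrow r$ we have $\rho\to1$, $\kappa\to0$ and $d_1\to-2r/\sigma^2$. Hence, uniformly on $I'$,
\[
z_2=\frac{\rho-d_1}{\kappa}\to\infty,\qquad \frac{\lambda}{z_2}=\frac{\rho}{\rho-d_1}\to\frac{\sigma^2}{\sigma^2+2r}\in\,]0,1[\,.
\]
So Lemma \ref{mono} applies for all $\alpha$ close enough to $r$, independently of $h$. It shows that $\pi^0$ is non-increasing, with a negative derivative on $[b_0,b^0(t_1)]$.

The function $\bar\pi_k$ in \eqref{step} is then non-decreasing up to $1/(2k)$ and non-increasing afterwards. Approximate it within $1/k$ in $L^1([-1,c])$ by a smooth function $\pi_k$ on $]-\infty,c]$ such that:
\begin{itemize}
\item $\pi_k'>0$ to the left of $1/(2k)$, and $\pi_k'<0$ to its right;
\item $\pi_k(-1)<0<\pi_k(1/(2k))$, and $\pi_k=\pi^0$ near $c$.
\end{itemize}
Put $a_k=-1/k+\varepsilon_k\kappa h$. Choose $\varepsilon_k>0$ so small that $a_k<0$, and that replacing the endpoint $-1/k$ by $a_k$ changes $H_{ik}$ by less than $1/k$ in $C^3$. By \eqref{dipole}, Lemma \ref{glue} applies. For large $k$ it gives a single-peaked function whose lower threshold is $a_k$ on $J$. The choice $x_*=e^{1/(k\kappa)}$ yields $\log\delta=\varepsilon_kh$.
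\end{proof}

\begin{corollary}
Let $r$, $I$ and $\alpha$ be as in Theorem \ref{peak}, and let $C\subset I$ be closed and non-empty. There is a single-peaked $\Pi$ such that, for $\sigma^2\in I$, immediate exit at the price $1$ is optimal if and only if $\sigma^2\in C$.
\end{corollary}
\begin{proof}
Take a smooth $h\le0$ whose zero set is $C$. Then $\delta\le1$, with equality exactly on $C$. Since $C$ is non-empty, $1<x_1$, and so $\beta>1$ on all of $I$.
\end{proof}

We leave open whether Theorem \ref{peak} extends to all $0<\alpha<r$, and whether concavity of $\Pi$ bounds the number of turning points.

\appendix
\section{Auxiliary results to Section \ref{inverse}}
We begin with standard facts on Volterra equations; see Gripenberg, Londen and Staffans \cite[Chapters 12 and 13]{GLS}.

\begin{lemma}\label{volterra}
Let $\Omega\subset\mathbb R^n$ be open. Let $F:[t_0,t_1]^2\times\Omega\to\mathbb R^n$ and $\gamma:[t_0,t_1]\to\mathbb R^n$ be smooth, with $\gamma(t_0)\in\Omega$. The equation
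\[
w(t)=\gamma(t)+\int_{t_0}^tF(t,s,w(s))\,ds
\]
has a smooth maximal solution with values in $\Omega$, which is unique on every initial subinterval. If its range is relatively compact in $\Omega$, it is defined on $[t_0,t_1]$. In that case, if smooth functions $\gamma_k$ converge to $\gamma$ in $C^j$, the corresponding solutions exist on $[t_0,t_1]$ for large $k$ and converge to $w$ in $C^j$.
\end{lemma}
\begin{proof}
Existence, uniqueness, continuation and uniform convergence follow from Picard iteration and Gronwall's inequality. The statements about derivatives follow by induction from
$\dot w(t)=\dot\gamma(t)+F(t,t,w(t))+\int_{t_0}^t\partial_tF(t,s,w(s))\,ds$.
\end{proof}

The next lemma is the moment inequality behind Proposition \ref{model}.

\begin{lemma}\label{ineq}
Let $Y$ have a non-decreasing density on $[0,T]$, where $T>0$, and put $R=Ee^Y$. Then $e^{T/2}\le R\le e^T$ and
\[
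R^2EY+E[Ye^Y]>2R(R-1).
\]
\end{lemma}
\begin{proof}
Put $A=(e^T-1)/T$ and $B=e^T-A>0$. The variable $Y$ stochastically dominates the uniform law on $[0,T]$. Hence $e^{T/2}\le A\le R\le e^T$, and $R=A+\xi B$ for some $\xi\in[0,1]$. Let $Y^*$ equal $T$ with probability $\xi$, and be uniform on $[0,T]$ otherwise. Then $Ee^{Y^*}=R$.

We first reduce the claim to $Y^*$. Let $D$ be the distribution function of $Y$ minus that of $Y^*$. It is convex on $[0,T[$ and vanishes at $0$. So there is $x_0\in[0,T]$ with $D\le0$ before $x_0$ and $D\ge0$ after $x_0$. Also $\int_0^Te^xD(x)\,dx=0$.

Let $\phi(x)=R^2x+xe^x$. The function $\zeta(x)=e^{-x}\phi'(x)=R^2e^{-x}+1+x$ is non-increasing on $[0,T]$, because $R^2\ge e^T$. Therefore
\[
E\phi(Y)-E\phi(Y^*)=-\int_0^T\left(\zeta(x)-\zeta(x_0)\right)e^xD(x)\,dx\ge0 .
\]

Next, $EY^*=T(1+\xi)/2$ and $E[Y^*e^{Y^*}]=B+\xi(Te^T-B)$. It follows that
\[
E\phi(Y^*)-2R(R-1)=Q_0+Q_1\xi+Q_2\xi^2+Q_3\xi^3,
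\]
where
\begin{align*}
Q_0&=A^2(T/2-2)+B+2A,&Q_1&=AB(T-4)+A^2T/2+Te^T+B,\\
Q_2&=B^2(T/2-2)+ABT,&Q_3&=B^2T/2 .
\end{align*}
All four coefficients are positive. This is clear for $Q_3$. For the others, expansion in powers of $T$ gives
\begin{align*}
T^2Q_0&=(T/2-2)e^{2T}+(T^2+4)e^T-T/2-2=\sum_{j\ge2}n_j\frac{T^j}{j!},\\
T^2Q_1&=(T^2-9T/2+4)e^{2T}+(T^3+4T-8)e^T+T/2+4=\sum_{j\ge2}(j-2)n_j\frac{T^j}{j!},\\
Q_2&=B\sum_{j\ge2}\frac{(j-1)^2}{2\,(j+1)!}\,T^j,
\end{align*}
with $n_j=2^{j-2}(j-8)+j(j-1)+4$. Finally, $n_2=n_3=n_4=n_5=0$, $n_6=2$, $n_7=14$, and $n_j>0$ for $j\ge8$.
\end{proof}

\begin{prop}\label{rigid}
Suppose that a threshold has type $+$ (resp., $-$) on a compact admissible interval $I$. Then every smooth positive $h$ with $h'>0$ (resp., $h'<0$) on $I$ is a curve of that threshold.
\end{prop}
\begin{proof}
We use the coordinates of Section 3. The argument, like Proposition \ref{motion}, applies to any smooth family of quadratics with positive leading coefficient and distinct real roots. The reflection $y\mapsto-y$ replaces $P(d)$ by $P(-d)$ and exchanges the thresholds. We may also reverse the direction of $\theta$. It therefore suffices to prescribe a smooth $a$ with $\dot a<0$ on $I=[\theta_*,\theta_1]$, when the lower threshold has type $-$. Fix $\theta_0<\theta_*$ such that $[\theta_0,\theta_1]$ is admissible; the type is the same there.

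\emph{Step 1: initial data.} There is a smooth two-sided $f_0$ with thresholds at $\theta_0$. For instance, take $f_0(y)=e^{(d_1+d_2)y/2}(\mu-y^2)$, where the roots are those at $\theta_0$ and $\mu\in\,]0,1[$ is defined by
\[
\int_{-1}^1(\mu-y^2)\cosh\left((d_2-d_1)y/2\right)dy=0 .
\]
Translate $f_0$ so that its lower threshold $a_0$ at $\theta_0$ exceeds $a(\theta_*)$. Modify it beyond its upper threshold $b_0$ so that $f_0(y)\le-e^{y^2}$ for large $y$. Let $y_1<y_2$ be its zeros.

The lower threshold of $f_0$ has a negative derivative at $\theta_0$. We can thus extend $a$ smoothly to $[\theta_0,\theta_1]$, with $\dot a<0$, so that it equals this threshold near $\theta_0$.

\emph{Step 2: the equation.} We look for $m$ and $b>y_2$, with $b(\theta_0)=b_0$, such that
\begin{equation}\label{rig}
\int_{a_0}^{b(\theta)}e^{-d_i(\theta)y}f_0(y)\,dy=\int_{\theta_0}^\theta m(s)e^{-d_i(\theta)a(s)}\,ds,\qquad i=1,2 .
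\end{equation}
This is \eqref{sys} for the function $f$ given by $f=f_0$ on $[a_0,\infty[$ and $f(a(s))=m(s)/\dot a(s)$.

Put $w_i(\theta)=\int_{\theta_0}^\theta m(s)a(s)e^{-d_i(\theta)a(s)}\,ds$. The derivative of \eqref{rig} is
\[
me^{-d_ia}-f_0(b)\,\dot b\,e^{-d_ib}=\dot d_i\left(w_i-\int_{a_0}^bye^{-d_iy}f_0(y)\,dy\right),\qquad i=1,2 .
\]
For $b>y_2$ this determines $m$ and $\dot b$ as smooth functions of $(\theta,w_1,w_2,b)$. So Lemma \ref{volterra} applies to $(w_1,w_2,b)$, with $\Omega=\mathbb R^2\times\,]y_2,\infty[$. By uniqueness, near $\theta_0$ the solution is the one given by the thresholds of $f_0$. Hence $f$ is smooth across $a_0$, and $m>0$ initially.

\emph{Step 3: positivity.} Suppose that $m$ has a first zero. At that parameter, $f$ has the sign pattern $-,+,-$ on $]a,b[$ and satisfies \eqref{sys}. Hence $u>0$, and the computation leading to \eqref{da} applies. The right-hand side of \eqref{da} is negative, while $f(a)\dot a=m=0$. This contradiction shows that $m>0$ throughout.

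\emph{Step 4: global existence.} The left-hand side of \eqref{rig} is now non-negative, and it is bounded above. So $b$, $\int m$ and $w_i$ are bounded.

The function $\phi(y)=e^{-d_1(y-y_1)}-e^{-d_2(y-y_1)}$ has the sign of $y-y_1$, and $\int_a^b\phi f\,dy=0$. Thus
\[
\int_{y_2}^b\phi\,|f_0|\,dy\ge\int_{y_1}^{y_2}\phi f_0\,dy .
\]
The right-hand side has a positive lower bound on $[\theta_0,\theta_1]$, so $b$ stays away from $y_2$. The solution therefore exists on $[\theta_0,\theta_1]$. We extend $f$ smoothly, with negative values, to the left of $a(\theta_1)$ and apply Proposition \ref{known}.
\end{proof}

\section{Auxiliary results to Section \ref{example}}
We use the notation of Section \ref{limit} and write $(m,b)$ for $(m^0,b^0)$.

\begin{lemma}\label{mono}
For each $\omega\in\,]0,1/2[$ there is $M$ with the following property. If $z_2\ge M$ and $\omega\le\lambda/z_2\le1-\omega$ on $[t_0,t_1]$, then the function \eqref{pi0} satisfies $\pi^0(b_0)<-1$ and $(\pi^0)'<0$ on $[b_0,b(t_1)]$.
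\end{lemma}
\begin{proof}
All implied constants depend only on $\omega$. We have $R=z_2^2$ and, by \eqref{w} and Lemma \ref{ineq}, $\log R\le T\le2\log R$. So $T$ is large when $M$ is. Also $z_1/\Delta=O(1/R)$ and $z_2/\Delta=1+O(1/R)$. The measure $\nu_t$ has density $e^{-\lambda y}|\pi^0(y)|$ on $[0,b(t)]$.

Call $t$ \emph{good} if $|\pi^0|$ is non-decreasing on $[0,b(t)[$. Clearly $t_0$ is good.

\emph{Step 1: at a good $t$, the variable $Y$ is almost uniform.} Let $N=\int e^{z_2s}\nu_t(ds)$, and let $Z=\Delta(b-s)$, where $s$ has law $e^{z_2s}\nu_t(ds)/N$. Since $(z_2-\lambda)/\Delta\ge\omega$, the density of $Z$ is $e^{-\omega x}$ times a non-increasing function. Hence $EZ\le1/\omega$.

Let $\varphi$ be the distribution function of the sum of $Z$ and an independent exponential variable of mean one. By \eqref{tail},
\begin{equation}\label{phi}
e^{z_2y}g(y)=\frac N\Delta\,\varphi(\Delta(b-y)),\qquad \int_0^T(1-\varphi(x))\,dx\le1+\frac1\omega .
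\end{equation}
The density of $Y$ is proportional to $\varphi$ on $[0,T]$. Thus $EY=T/2+O(1)$ and $\operatorname{Var}Y=T^2/12+O(T)$. Since $\ell_1\le T/\Delta$ and $v_1\le T^2/\Delta^2$, we obtain
\[
z_2p_2=\frac T2+O(1),\qquad z_2^2v_2=\frac{T^2}{12}+O(T),\qquad z_1p_1=O(1),\qquad z_1^2v_1=O(1).
\]
By \eqref{Gamma} and \eqref{dm}, it follows that $\Gamma=T/2+O(1)$, $z_2\dot b=T+O(1)$ and $\dot m/m=O(1)$.

\emph{Step 2: the derivative at a good $t$.} Differentiating $\psi_2/\psi_1=-2p_i$ by means of \eqref{psi} and \eqref{ratios} gives
\[
\dot p_i=\dot b+\frac{\eta_iz_i}{2}\left(p_i^2-3v_i+3\Delta^{-2}\right).
\]
Therefore
\[
\dot\Gamma=\sum_{i=1}^2\left(\eta_iz_ip_i+z_i\dot p_i\right)=-\frac12\left(z_2^2p_2^2-3z_2^2v_2\right)+O(T)=O(T),
\]
because the terms in $T^2$ cancel. Moreover, $\dot\Delta/\Delta=-(z_1+z_2)/\Delta=O(1)$. For large $M$, we conclude that
\begin{equation}\label{slope}
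\frac{d}{dt}\log|\pi^0(b(t))|=\lambda\dot b+\frac{\dot m}{m}-\frac{\dot\Gamma}{\Gamma}+\frac{\dot\Delta}{\Delta}\ge\omega T-O(1)>0 .
\end{equation}

\emph{Step 3: the jump at $b_0$.} By \eqref{w}, \eqref{Gamma} and \eqref{phi},
\[
\frac m{\dot b}=z_2Ne^{-z_2b}\,\frac{\int_0^T\varphi(x)\,dx}{2\Gamma}=z_2Ne^{-z_2b}\left(1+O(1/T)\right).
\]
At $t_0$ we have $N=(e^{(z_2-\lambda)b_0}-1)/(z_2-\lambda)$. Hence, for large $M$,
\[
|\pi^0(b_0)|\ge\frac{1-e^{-\omega T}}{1-\omega}\left(1-O(1/T)\right)>1 .
\]

The good points form a closed initial subinterval of $[t_0,t_1]$. By Steps 2 and 3, this subinterval cannot end before $t_1$. So \eqref{slope} holds on all of $[t_0,t_1]$.
\end{proof}

\end{document}
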